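# Power Spectra Identify Generic Strongly Connected Linear Systems: Learning and Sensor Allocation with One Sensor and No Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Cansever and Li showed that a stable, controllable linear system can be learned with one sensor, moved to a new state coordinate for each trajectory, if known inputs are injected. This paper treats the same experiment without inputs. The system is a stationary first-order recursion driven by isotropic white noise. No two coordinates are ever recorded together, so only their individual power spectra are available. We prove that for every strongly connected interaction graph and generic weights, these spectra determine the system matrix up to sign flips of the coordinates, among all stable matrices with no more edges. In particular, almost every stable matrix is determined up to signs among all stable matrices. A computationally expensive estimator converges at rate $T^{-1/2}$, with system-dependent constants, and eventually yields an optimal sensor allocation for Kalman filtering. We also prove two limits: uniqueness can fail without strong connectivity, and the worst-case total recording time is exponential in the average degree.

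## I. Introduction

Many large dynamical systems can only be recorded a few coordinates at a time. Zhang, Cansever and Li [1] showed that this does not prevent learning a linear model and using it to allocate sensors. In the extreme case, one sensor visits each of the $r$ state coordinates in a separate trajectory. Their method regresses each recording on known inputs, and these inputs are what ties the recordings together.

In applications such as weather and spontaneous neural activity, no input can be injected. One sensor then measures $r$ power spectra and no correlation between two coordinates. It is not clear that such data reveal which coordinates interact, let alone the directions and strengths of the interactions. This paper shows that they typically reveal all three.

*In stage one*, we consider $x_{t+1}=Ax_t+w_t$ with $A$ stable and $w_t$ isotropic white noise of unknown intensity. Reversing the sign of a coordinate changes no power spectrum, so $A$ can at best be recovered up to $A\mapsto DAD$ with $D=\operatorname{diag}(\pm1)$. Theorem 1 shows that this is generically the only ambiguity. For every strongly connected graph, and generic edge weights and diagonal entries, $A$ is the unique sparsest stable matrix with the given spectra, up to signs. The graph need not be known. For the complete graph the sparsity restriction is empty. Theorem 2 gives an estimator with error $O(T^{-1/2})$ from trajectories of length about $T$.

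*In stage two*, we show that the remaining signs do not affect sensor allocation. For large $T$, the estimated model yields the allocation with the smallest Kalman filter error for every budget (Theorem 3).

Finally, we show that a three-node feedforward system is not identifiable, and that a recording time exponential in the average degree can be necessary (Theorem 4). Our results concern what the experiment determines. We do not claim polynomial time or polynomial sample complexity.

*Notations:* Let $[r]=\{1,\dots,r\}$, let $e_i$ be the $i$-th coordinate vector, and let $[X,A]=XA-AX$. For a Laurent polynomial $p$, let $p^*(z)=p(1/z)$. We write $A\sim A'$ if $A'=DAD$ for some $D=\operatorname{diag}(\pm1)$. A property holds *generically* on a vector space if it holds outside the zero set of a nonzero polynomial.

### A. Related Work

**Learning from partial recordings.** Recordings of different subpopulations are combined in [2], [3], [4] using covariances within each session. Simeon [5] studies the first-order model with independent noises and shows that some pairs of coordinates need never be recorded together. That work uses covariances at lags zero and one, which amount to only $2r$ numbers with one sensor. Gong [6] treats noise-free trajectories with low-rank initial states, and obtains global recovery when some trajectories are fully observed.

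**Identification from intrinsic noise.** Hayden, Yuan and Gonçalves [7] identify minimum-phase networks from the full spectral density matrix, and [8] also uses cross-spectra. Identifiability from a full covariance matrix is studied in [9], and under equal noise variances in [10]. We know of no earlier global identifiability theorem for general strongly connected systems that uses only the diagonal of the spectral density.

**Techniques.** The ambiguity of inverting the roots of a polynomial is classical in Fourier phase retrieval [11]. Discarding a singular set of codimension two, and comparing graphs with equally many edges through their sets of measurements, are ideas from generic global rigidity [12], [13]. The two-stage structure and the threshold $T^{-1/4}$ are taken from [1].

## II. Preliminaries & Problem Setup

### A. System & Measurement Model

Let $r\ge2$ and consider the stationary solution of
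$$x_{t+1}=Ax_t+w_t\in\mathbb R^r,\qquad w_t\overset{\text{i.i.d.}}\sim\mathcal N(0,\sigma_w^2I),\quad\sigma_w>0 .$$
The *graph of $A$* has an edge $k\to i$ when $k\ne i$ and $A_{ik}\neq0$. We then call $k$ a parent of $i$. For a directed graph $G$ on $[r]$ with $|G|$ edges, let $\mathbb R^G$ and $\mathbb C^G$ be the spaces of matrices whose graph is contained in $G$. Diagonal entries are unrestricted, so both spaces have dimension $r+|G|$.

**Assumption 1.** $A$ belongs to $\mathcal S_G$, the set of matrices in $\mathbb R^G$ with spectral radius less than one.

**Assumption 2.** $G$ is strongly connected.

For each $i\in[r]$, an independent run of the system is observed through
$$y_{i,t}=[x_t]_i+\eta_{i,t},\qquad \eta_{i,t}\overset{\text{i.i.d.}}\sim\mathcal N(0,\sigma_\eta^2),$$
where the measurement noise is independent of the state. None of $A$, $G$, $\sigma_w$ and $\sigma_\eta$ is known.

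### B. The Sensor Allocation Problem

For $S\subseteq[r]$, let $J(S)$ be the trace of the steady-state prediction error covariance of the Kalman filter with sensors on $S$. Given a budget $\bar n$, the goal is to minimize $J(S)$ subject to $|S|\le\bar n$. The rank criterion of [1] does not distinguish between allocations here, because by Lemma 1(c) below any one sensor generically gives observability.

### C. Overview of Our Solution

Section III converts the spectra into polynomial equations in $A$ and shows that their sparsest real solution is unique up to signs. Section IV optimizes the allocation on the estimated model.

## III. Stage One: SYSID from Power Spectra

### A. Rationale of the Algorithm Design

In the analysis we allow any diagonal noise covariance $Q=\operatorname{diag}(q)$. Let
$$\chi(z)=\det(zI-A)=\sum_{l=0}^r\chi_lz^l,\qquad N(z)=\operatorname{adj}(zI-A),\qquad n_i=\sum_kq_kN_{ik}N_{ik}^* .$$
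If $A$ has spectral radius less than one, the power spectrum of coordinate $i$ on $|z|=1$ is
$$\frac{n_i}{\chi\chi^*}=\sum_{m\in\mathbb Z}R_i(|m|)z^m,\qquad R_i(m)=\sum_{s\ge0}\big[A^{m+s}Q(A^\top)^s\big]_{ii}.\tag{1}$$
This identity also holds for complex $A$ and $q$. Define the polynomial map
$$F_q(A)=\big(\chi,\ (n_i)_{i\in[r]},\ (N_{ii}(0))_{i\in[r]}\big),$$
where polynomials are identified with their coefficient vectors.

Each $N_{ii}$ is monic of degree $r-1$, and the other entries of $N$ have lower degree. Hence
$$\text{the coefficient of }z^{1-r}\text{ in }n_i\text{ is }q_iN_{ii}(0).\tag{2}$$
The last component of $F_q$ is therefore redundant when all $q_i>0$. We keep it because it survives when some $q_i$ tend to zero.

For an invertible diagonal $\Lambda$, the substitution
$$(A,q)\mapsto(\Lambda A\Lambda^{-1},\Lambda^2q)\tag{3}$$
multiplies $n_i$ by $\Lambda_{ii}^2$ and fixes the rest of $F$. A generic statement for $q=\mathbf 1$ is thus equivalent to one for generic $(A,q)$.

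This freedom is the basis of the proof. When one noise source dominates, the equations reduce to scalar spectral factorization and can be solved. We prove uniqueness there. We then show that no second solution can appear as the parameters move through the stable region.

### B. Algorithm

**Algorithm 1: SYSID with One Passive Sensor**

1. For each $i\in[r]$, record $T+2r$ samples. Compute $\hat\gamma_i(m)=\frac1T\sum_{t=1}^Ty_{i,t+m}y_{i,t}$ for $0\le m\le2r$.
2. Find the monic polynomial $\hat\chi$ of degree $r$ with $\sum_{l=0}^r\hat\chi_l\hat\gamma_1(m+l)=0$ for $m=1,\dots,r$.
3. Set $\tilde\gamma_i(0)=-\hat\chi_0^{-1}\sum_{l=1}^r\hat\chi_l\hat\gamma_i(l)$, and $\tilde\gamma_i(m)=\hat\gamma_i(m)$ for $m\ge1$. Set $\hat\sigma_\eta^2=\hat\gamma_1(0)-\tilde\gamma_1(0)$.
4. Let $\tilde n_i$ consist of the terms of degrees $1-r,\dots,r-1$ in $\hat\chi\hat\chi^*\sum_{|m|\le2r}\tilde\gamma_i(|m|)z^m$, and let $\nu_i$ be its coefficient of $z^{1-r}$. Set $\hat\sigma_w^2=\sum_i\nu_i/\hat\chi_1$ and $\hat F=(\hat\chi,\ \tilde n/\hat\sigma_w^2,\ \nu/\hat\sigma_w^2)$.
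5. Among real $A'$ with $\|F_{\mathbf 1}(A')-\hat F\|\le T^{-1/4}$, consider those with the fewest edges. Output one of them, $\hat A$, with the smallest residual.

If a step is undefined, the output is arbitrary. Line 5 is a nonconvex search over all graphs.

### C. Theoretical Guarantee

**Theorem 1 (Identifiability).** *Let $G$ be strongly connected. For generic $A\in\mathcal S_G$, the following holds for all $\sigma_w>0$ and $\sigma_\eta\ge0$. Suppose that a stable $A'\in\mathbb R^{r\times r}$ with at most $|G|$ edges, with noise levels $\sigma_w'>0$ and $\sigma_\eta'\ge0$, gives each $y_i$ the same power spectrum. Then $A'\sim A$, $\sigma_w'=\sigma_w$ and $\sigma_\eta'=\sigma_\eta$.*

In particular, the spectra determine the directed graph, every $|A_{ik}|$, and the product of the weights around every directed cycle. They also determine every cross-spectrum up to sign. If the edge weights are known to be positive, they determine $A$ itself.

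**Theorem 2 (Error Bound).** *Let $G$ be strongly connected and let $A\in\mathcal S_G$ be generic. There are constants $\kappa$ and $T_0$, depending on $(A,\sigma_w,\sigma_\eta)$, with the following property. If $\delta\in(0,1)$ and $T\ge T_0\log^2(2/\delta)$, then with probability at least $1-\delta$ the graph of $\hat A$ is $G$, and*
$$\min_{A'\sim\hat A}\|A'-A\|+|\hat\sigma_w^2-\sigma_w^2|+|\hat\sigma_\eta^2-\sigma_\eta^2|\le\kappa\sqrt{\frac{\log(2/\delta)}T}.$$

## IV. Stage Two: Data-Driven Sensor Allocation

Let $\hat J$ be the Kalman filter cost computed from $(\hat A,\hat\sigma_w^2,\hat\sigma_\eta^2)$. Let $\hat S_{\bar n}$ minimize $\hat J$ over sets of size at most $\bar n$.

**Theorem 3.** *In the setting of Theorem 2, let $\sigma_\eta>0$. There is $T_1$, depending on $(A,\sigma_w,\sigma_\eta)$, such that if $T\ge T_1\log^2(2/\delta)$, then with probability at least $1-\delta$,*
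$$J(\hat S_{\bar n})=\min_{|S|\le\bar n}J(S)\qquad\text{for every }\bar n\in[r].$$

The value of a set of sensors depends on the correlations between them. Theorem 3 selects the best set although none of these correlations has been measured.

## V. Proofs for Theorems 1, 2 and 3

The proofs of two auxiliary lemmas are in the appendix. We use the following standard facts about semialgebraic sets and maps [14].

- Maps do not increase dimension, and immersions preserve it.
- A set with empty interior lies in the zero set of a nonzero polynomial.
- Removing a closed set of codimension at least two does not disconnect a connected open set.
- A family of nonempty sets has a semialgebraic selection. If its domain is open, the selection is analytic on a dense open subset.

### A. Proof of Theorem 1

Let $\Omega_G=\mathcal S_G\times(0,\infty)^r$. This set is open and connected, because $\mathcal S_G$ is open and star-shaped. Let $f(A,q)=(F_q(A),q)$.

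Call $(A,q)\in\mathbb C^G\times\mathbb C^r$ *critical* if the differential of $F_q$ at $A$ is not injective on $\mathbb C^G$. The map $f$ is an immersion at all other points. The next two subsections prove the following propositions.

**Proposition 1.** *If $G$ is strongly connected, there is a nonempty open subset of $\Omega_G$ on which $F_q(A')=F_q(A)$ implies $A'\sim A$, for all $A'\in\mathbb R^{r\times r}$.*

**Proposition 2.** *If $G$ is strongly connected, the critical set has codimension at least two in $\mathbb C^G\times\mathbb C^r$.*

We also need a compactness property.

**(C)** *Suppose that $A_s$ are real, $q_s\to q\in(0,\infty)^r$, and $F_{q_s}(A_s)\to F_q(A)$ with $A$ stable. Then a subsequence of $A_s$ converges to a stable matrix.*

Indeed, the characteristic polynomials converge, so $A_s$ is eventually stable. By (1), $R_i(0)$ is a continuous function of $F$ and $\sum_iR_i(0)\ge\|A\|_F^2\min_kq_k$. Thus $A_s$ is bounded. Every limit point has the characteristic polynomial of $A$.

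**Step 1: Continuation.** Let $G'$ be strongly connected with $|G'|\le|G|$, possibly equal to $G$. We show that for generic $X=(A,q)\in\Omega_G$, every $(A',q)\in\Omega_{G'}$ with the same value of $f$ has $A'\sim A$.

Let $d=\dim\Omega_G$, and let $\mathcal C\subset\Omega_G$ and $\mathcal C'\subset\Omega_{G'}$ be the real critical sets. By Proposition 2, both have dimension at most $d-2$. So does $\mathcal C\cup(\Omega_G\cap f^{-1}(f(\mathcal C')))$, because $f$ is an immersion off $\mathcal C$. Removing the closure of this set from $\Omega_G$ leaves a connected, dense, open set $\Omega^\circ$.

A *second branch* at $X\in\Omega^\circ$ is an analytic map $\phi$ from a ball around $X$ into $\Omega_{G'}$ such that $f\circ\phi=f$ and $\phi$ is not one of the sign changes $(A,q)\mapsto(DAD,q)$. The set $\mathcal O$ of points that have a second branch is open.

It is also closed in $\Omega^\circ$. Suppose $X_s\to X\in\Omega^\circ$, with second branches $\phi_s$. By (C), we may assume that $\phi_s(X_s)\to X'\in\Omega_{G'}$. Then $f(X')=f(X)$, so $X'\notin\mathcal C'$. Hence $f$ maps a neighborhood $U'$ of $X'$ isomorphically onto a submanifold $\mathcal M$, defined near $f(X)$ by analytic equations.

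Take a small ball $U$ around $X$. For large $s$, these equations, composed with $f$, vanish near $X_s$. They therefore vanish on $U$, so $f(U)\subseteq\mathcal M$. The map $(f|_{U'})^{-1}\circ f$ is analytic on $U$ and agrees with $\phi_s$ near $X_s$. It is a second branch at $X$.

On the open set of Proposition 1, any analytic $\phi$ with $f\circ\phi=f$ agrees at each point with one of finitely many sign changes. It then agrees with one of them identically. Thus $\mathcal O\ne\Omega^\circ$, and so $\mathcal O$ is empty.

If the points having an inequivalent partner in $\Omega_{G'}$ contained an open set, a semialgebraic selection of partners would give a second branch. This proves the claim.

**Step 2: Other graphs.** Let $\Delta_i=\det[R_i(m+m')]_{0\le m,m'<r}$, which is a function of $F_q(A)$. At $(tA,\mathbf 1)$, equation (1) gives
$$t^{-r(r-1)}\Delta_i\to\det\big[[A^{m+m'}]_{ii}\big]_{0\le m,m'<r}\qquad(t\to0).$$
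The limit is generically nonzero by Lemma 1(c) below. So generically all $\Delta_i$ are nonzero.

If the graph of $A'$ is not strongly connected, some coordinate $i$ belongs to an autonomous subsystem of dimension less than $r$. Then $\Delta_i=0$ for $A'$. Such matrices are therefore excluded, and Step 1 covers all other $A'$ with at most $|G|$ edges.

The points where uniqueness fails, the critical points, and the zeros of the $\Delta_i$ form semialgebraic sets with empty interior. These sets are invariant under (3) with $\Lambda>0$, which acts transitively on $q$. Their slices at $q=\mathbf 1$ therefore also have empty interior. For generic $A\in\mathcal S_G$, we conclude that $(A,\mathbf 1)$ is not critical, that $\Delta_1\neq0$, and that
$$F_{\mathbf 1}(A')=F_{\mathbf 1}(A),\ \ A'\text{ real with at most }|G|\text{ edges}\quad\Longrightarrow\quad A'\sim A.\tag{4}$$

**Step 3: Noise levels.** Apply lines 2–4 of Algorithm 1 to the exact autocovariances $\gamma_i(m)=\sigma_w^2R_i(m)+\sigma_\eta^21_{m=0}$, where $q=\mathbf 1$. The linear system in line 2 has determinant $\sigma_w^{2r}\Delta_1\det A$. Generically this determinant, $\chi_0$ and $\chi_1$ are all nonzero.

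By the Cayley–Hamilton theorem, $\sum_l\chi_lR_i(m+l)=0$ for $m\ge0$. Hence line 2 returns $\chi$, and line 3 returns $\sigma_w^2R_i(0)$ and $\sigma_\eta^2$. By (1), (2) and $\operatorname{tr}N(0)=\chi_1$, line 4 returns $\sigma_w^2$ and $F_{\mathbf 1}(A)$.

The same reasoning applies to any system with the same autocovariances. Such a system has the same noise levels and the same value of $F_{\mathbf 1}$. Now (4) completes the proof. ∎

### B. Proof of Proposition 1

Fix a vertex $k$ and let $p=Ne_k$. This vector of polynomials does not depend on row $k$ of $A$, and it satisfies
$$(zI-A)p=\chi e_k.\tag{5}$$
For $q=e_k$ we have $n_i=p_ip_i^*$.

A *reflection* of $p$ is a vector $p'$ of polynomials of degree less than $r$ with $p_i'p_i'^*=p_ip_i^*$ for all $i$. Suppose $p_i=\rho_i\prod_\zeta(z-\zeta)$ with $\rho_i\ne0$ and all roots nonzero. Comparing roots shows that
$$p_i'=\pm\rho_iz^{m_i}\prod_{\zeta\in Z_i}(1-\zeta z)\prod_{\zeta\notin Z_i}(z-\zeta)\tag{6}$$
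for an integer $m_i\ge0$ and a subset $Z_i$ of the roots, counted with multiplicity.

**Lemma 1.** *Let $G$ be strongly connected. Outside the zero set of a nonzero polynomial with rational coefficients, $A\in\mathbb C^G$ has the following properties for every $k$.*

*(a) Each $p_i$ has degree $r-1-\operatorname{dist}(k,i)$, has $p_i(0)\neq0$, and has no root in common with $p_i^*$.*

*(b) Every reflection of $p$, including $p$ itself, has linearly independent entries.*

*(c) The eigenvalues of $A$ are distinct and nonzero. Its left and right eigenvectors, and $A^{-1}$, have no zero entry.*

**Lemma 2.** *If (a) and (b) hold for $k$, the differential of $F_{e_k}$ at $A$ is injective on $\mathbb C^{r\times r}$.*

*Proof.* Let dots denote derivatives along a vector $\dot A$ in the kernel. Then $\dot\chi=0$ and $\dot p_ip_i^*+p_i\dot p_i^*=0$. By (a), $\dot p_i=\psi_ip_i$ for a polynomial $\psi_i$. It satisfies $\psi_i+\psi_i^*=0$, so it is zero. Differentiating (5) gives $\dot Ap=0$, and (b) gives $\dot A=0$. ∎

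Now take $k=1$. Choose $A\in\mathbb R^G$ with $\|A\|<1$ whose free entries are algebraically independent over $\mathbb Q$. We show that the conclusion of Proposition 1 holds at all points of $\Omega_G$ sufficiently close to $(A,e_1)$.

Otherwise, there are points $(A_s,q_s)\in\Omega_G$ tending to $(A,e_1)$, and real matrices $A_s'\not\sim A_s$, with $F_{q_s}(A_s')=F_{q_s}(A_s)$.

**Step 1: The matrices $A_s'$ have a limit.** Property (C) does not apply, since $e_1$ has zero entries. Let $M_s=\operatorname{adj}(zI-A_s')Q_s^{1/2}$. On the unit circle, the squared norm of its $i$-th row tends to $|p_i|^2$. After passing to a subsequence, $M_s$ converges to a real polynomial matrix $M$ with
$$\sum_l|M_{il}|^2=|p_i|^2\qquad(|z|=1).$$

Both $M_{11}$ and $p_1$ are monic of degree $r-1$. The roots of $p_1$ are eigenvalues of a principal submatrix of $A$, so they lie in the open unit disc. By Jensen's formula, the mean of $\log|p_1|$ on the circle is zero. The mean of $\log|M_{11}|$ is nonnegative, and it is positive if $M_{11}$ has a root outside the closed disc.

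Since $|M_{11}|\le|p_1|$, the two moduli are equal and $M_{11}$ has no such root. Hence $M_{1l}=0$ for $l\neq1$, and $M_{11}=p_1$ by (6).

At each eigenvalue $\lambda$ of $A$, the matrix $M(\lambda)$ has rank at most one, because this is true of the adjugate of any singular matrix. Its first row is $(p_1(\lambda),0,\dots,0)$, and $p_1(\lambda)\ne0$ by Lemma 1(c). So every column of $M$ other than the first vanishes at $r$ distinct points, and hence identically.

It follows that $p'=Me_1$ is a reflection of $p$ with $p_1'=p_1$. Its coefficient matrix is invertible by Lemma 1(b). Equation (5) for $A_s'$ then shows that $A_s'$ converges to a matrix $A'$ with
$$F_{e_1}(A')=F_{e_1}(A),\qquad(zI-A')p'=\chi e_1.$$
In particular, $A^{-1}$ and $A'^{-1}$ have the same diagonal.

**Step 2: No root is inverted.** Let $a=A_{11}$, and let $\mathbb K$ be the algebraic closure of the field generated by the other entries of $A$. The polynomials $p_i$, $p_i'$ and $\chi+ap_1$ have coefficients in $\mathbb K$. We have
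$$(zI-A'+ae_1e_1^\top)p'=(\chi+ap_1)e_1,$$
so $A'-ae_1e_1^\top$ has entries in $\mathbb K$.

Since $a$ is transcendental over $\mathbb K$, the equality $[A^{-1}]_{ii}=[A'^{-1}]_{ii}$ is an identity of rational functions of $a$. Differentiating it gives
$$\omega_i:=[A^{-1}]_{i1}[A^{-1}]_{1i}=[A'^{-1}]_{i1}[A'^{-1}]_{1i}.$$
These numbers are nonzero by Lemma 1(c). As $p'(0)=-\chi(0)A'^{-1}e_1$, every $m_i$ in (6) is zero.

Multiply (5) on the left by $e_1^\top A^{-1}$, and use $[A^{-1}]_{1i}=-\chi(0)\omega_i/p_i(0)$. This gives
$$-\chi(0)\,z\sum_i\omega_i\frac{p_i(z)}{p_i(0)}=p_1(z)+[A^{-1}]_{11}\chi(z).$$
The same identity holds with $p'$ in place of $p$, with the same right side. Comparing the coefficients of $z^2$ yields
$$\sum_i\omega_i\sum_{\zeta\in Z_i}(\zeta-\zeta^{-1})=0.\tag{7}$$

Consider the product of the left side of (7) over all choices of $(Z_i)$ that are not all empty. It is symmetric in the roots of each $p_i$, so it is a rational function of $A$ with rational coefficients.

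Evaluate it at $2I-\epsilon E$, where $E$ has entry one on each edge of $G$ and zero elsewhere, and $\epsilon>0$ is small. There the $p_i$ have the degrees in Lemma 1(a), all roots are $2+O(\epsilon)$, and all $\omega_i$ are positive. Every factor has positive real part. The rational function is therefore nonzero, and it cannot vanish at our algebraically independent $A$.

So all $Z_i$ are empty. Hence $p'=Dp$ for a sign matrix with $D_{11}=1$, and $A'=DAD$.

**Step 3: Conclusion.** Both $(DA_s'D,q_s)$ and $(A_s,q_s)$ tend to $(A,e_1)$, and they have the same value of $f$. By Lemma 2, $f$ is injective on a neighborhood of $(A,e_1)$ in $\mathbb R^{r\times r}\times\mathbb R^r$. Thus $DA_s'D=A_s$ for large $s$, a contradiction. ∎

### C. Proof of Proposition 2

By Lemmas 1 and 2, the critical set is a proper algebraic subset. Suppose that it contains the zero set of an irreducible polynomial $h(A,q)$. Then $h$ divides every maximal minor of the Jacobian of $F_q$. These minors are homogeneous in $q$, so $h$ is too.

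**Step 1: $h$ has positive degree in $q$.** Otherwise $h$ is a polynomial in $A$ alone, and it involves some row $k$. By Lemma 2, property (a) or (b) fails for this $k$ wherever $h=0$. These properties depend only on $Ne_k$. So they fail only within the zero set of a nonzero polynomial that does not involve row $k$. Then $h$ divides that polynomial, which is impossible.

It follows that for every $A$, the polynomial $h(A,\cdot)$ vanishes at a nonzero point of each two-dimensional subspace of $\mathbb C^r$. We contradict this by letting $A$ tend to zero along a generic ray.

**Step 2: The limiting equations.** Let $g(z)=(zI-A)^{-1}$. Consider the following identities in $z$, with unknown $(E,\xi)\in\mathbb C^G\times\mathbb C^r$:
$$\operatorname{tr}(gEg)=0,\qquad q_i[gEg]_{ii}+2z\sum_kq_kA_{ik}(\xi_i-\xi_k)g_{ik}=0\quad(i\in[r]).\tag{8}$$
Call $(E,\xi)$ *trivial* if $\xi$ is constant and $E=[Y,A]$ with $Y$ diagonal. Trivial pairs solve (8), because $g[Y,A]g=[Y,g]$ has zero diagonal.

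**Lemma 3.** *Let $G$ be strongly connected and $j\in[r]$. For generic $(A,q)$ in the subspace $q_j=0$, every solution of (8) is trivial. In particular, for generic $A$, any $E\in\mathbb C^G$ for which $gEg$ has zero diagonal equals $[Y,A]$ with $Y$ diagonal.*

The coefficient of $1/z$ at infinity in (8) gives
$$\sum_kq_kA_{ik}^2(\xi_i-\xi_k)=0\qquad(i\in[r]).\tag{9}$$
Let $\tau_i$ be the minor of this Laplacian obtained by deleting row and column $i$. By the matrix-tree theorem [15], $\tau_i$ is the sum, over spanning trees directed away from $i$, of the product of $q_kA_{lk}^2$ over the edges $k\to l$ of the tree. Moreover, $(\tau_i)_i$ is a left null vector of the Laplacian.

The polynomial $\tau_i$ is nonzero and does not involve row $i$ of $A$. A common factor of all the $\tau_i$ is therefore a polynomial in $q$ alone. It divides the coefficient of each monomial in $A$, and these coefficients are monomials in $q$. So among the $(A,q)$ with no $q_i$ equal to zero, (9) forces $\xi$ to be constant outside a set of codimension at least two.

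Call $q$ *good* for $A$ if it has at most one zero entry and (8) forces $\xi$ to be constant. By the preceding paragraph and Lemma 3, the pairs that are not good lie in an algebraic set of codimension at least two.

Fix a generic $A$. The vectors $q$ that are not good for it lie in an algebraic cone of codimension at least two. Hence there is a two-dimensional subspace $\Pi\subseteq\mathbb C^r$ whose nonzero vectors are all good.

**Step 3: Passing to the limit.** For each small $t>0$, Step 1 gives a unit vector $q^t\in\Pi$ such that $(tA,q^t)$ is critical. Let $K^t\in\mathbb C^G$ be a unit vector in the kernel of the differential. Along a subsequence, $q^t$ converges to a good vector $q$.

By (1), $R_i(m)$ is a holomorphic function of $F$ near $F_{q^t}(tA)$. At $tA$ we have
$$t^{-m}R_i(m)=q_i^t[A^m]_{ii}+t^2[A^{m+1}Q^tA^\top]_{ii}+O(t^4),$$
and the expansion may be differentiated in $A$. Let $\alpha_{im}(K)$ and $\beta^t_{im}(K)$ be the derivatives along $K$ of $[A^m]_{ii}$ and $[A^{m+1}Q^tA^\top]_{ii}$. Since $\operatorname{tr}A^m$ is a function of $\chi$, we obtain for every $m\ge0$
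$$\sum_i\alpha_{im}(K^t)=0,\qquad q_i^t\alpha_{im}(K^t)+t^2\beta_{im}^t(K^t)=O(t^4).\tag{10}$$

At most one $q_i$ is zero, so (10) gives $\alpha_{im}(K^t)=O(t^2)$ for all $i$. We have $\sum_m\alpha_{im}(K)z^{-m-1}=[gKg]_{ii}$. By Lemma 3, the common kernel of the $\alpha_{im}$ consists of the matrices $[Y,A]$ with $Y$ diagonal. Therefore
$$K^t=[\operatorname{diag}(\xi^t),A]+t^2E^t$$
with $\xi^t$ and $E^t$ bounded. Let $(E,\xi)$ be a limit point. Since $K^t$ has norm one, $\xi$ is not constant.

Divide (10) by $t^2$ and pass to the limit. This gives
$$\sum_i\alpha_{im}(E)=0,\qquad q_i\alpha_{im}(E)+2\sum_kq_kA_{ik}(\xi_i-\xi_k)[A^{m+1}]_{ik}=0 .$$
Multiply by $z^{-m-1}$ and sum over $m$. Since $[Ag]_{ik}=zg_{ik}$ for $k\ne i$, the result is (8). As $q$ is good, $\xi$ is constant, a contradiction. ∎

### D. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Take $A$ generic as in Section V-A, with all edge weights nonzero, and write $F=F_{\mathbf 1}$. We claim that there are $\epsilon_0,\kappa_0>0$ with the following property. Every real $A'$ with at most $|G|$ edges and $\|F(A')-F(A)\|\le\epsilon_0$ has graph $G$ and satisfies
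$$\min_{A''\sim A'}\|A''-A\|\le\kappa_0\|F(A')-F(A)\|.\tag{11}$$

By (C) and (4), if $\epsilon_0$ is small then some $A''\sim A'$ is close to $A$. Its graph contains $G$, and hence equals $G$. Then (11) holds because the differential of $F$ at $A$ is injective on $\mathbb R^G$.

The Hanson–Wright inequality [16] states that for $y\sim\mathcal N(0,\Sigma)$ and an absolute constant $c>0$,
$$\mathbb P\big(|y^\top My-\mathbb E\,y^\top My|>s\big)\le2\exp\Big(-c\min\Big\{\frac{s^2}{\|\Sigma\|^2\|M\|_F^2},\frac s{\|\Sigma\|\|M\|}\Big\}\Big).$$
Each $\hat\gamma_i(m)$ is such a form, with mean $\gamma_i(m)$ and with $\|M\|_F^2,\|M\|\le1/T$. Here $\|\Sigma\|$ is at most the maximum of the power spectrum of $y_i$.

Lines 2–4 define a rational map that is regular at the exact autocovariances, by Step 3 of Section V-A. A union bound shows that, with probability at least $1-\delta$, the errors of $\hat F$, $\hat\sigma_w^2$ and $\hat\sigma_\eta^2$ are at most $\epsilon=\kappa_1\sqrt{\log(2/\delta)/T}$, for a system-dependent $\kappa_1$. For $T_0$ large, $\epsilon\le T^{-1/4}\le\epsilon_0/2$.

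On this event, $A$ is feasible in line 5. Every feasible matrix with at most $|G|$ edges has graph $G$, and these matrices form a compact set by (11). Thus $\hat A$ exists and has residual at most $\epsilon$. By (11), its error is at most $2\kappa_0\epsilon$. ∎

*Proof of Theorem 3.* The error covariance $\Sigma_S$ is the stabilizing solution of the filtering Riccati equation. Replacing $A$ by $DAD$ replaces $\Sigma_S$ by $D\Sigma_SD$, so $J$ is unchanged.

The linearization of the Riccati equation is $X\mapsto X-A_{\rm cl}XA_{\rm cl}^\top$ with $A_{\rm cl}$ stable, and this map is invertible. By the implicit function theorem, each $J(S)$ is locally Lipschitz in $(A,\sigma_w^2,\sigma_\eta^2)$. Theorem 2 then gives $\max_S|\hat J(S)-J(S)|=O(\sqrt{\log(2/\delta)/T})$. For $T_1$ large, this is less than half of every nonzero difference between values of $J$. ∎

## VI. Limits of One Passive Sensor

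### A. Systems without Feedback

Strong connectivity cannot simply be dropped from Theorem 1. Take the graph with edges $1\to2$, $1\to3$ and $2\to3$. The weights $u=(A_{31},A_{32})$ affect only the third spectrum. They enter it through
$$|u_1(z-A_{22})+u_2A_{21}|^2+u_2^2|z-A_{11}|^2=\mathcal Q_0(u)+\mathcal Q_1(u)(z+z^{-1}),\qquad|z|=1,$$
where $\mathcal Q_0$ and $\mathcal Q_1$ are real quadratic forms and $\mathcal Q_0$ is positive definite.

Diagonalize the two forms simultaneously and reverse one of the two coordinates. For generic $u$, this gives $u'\ne\pm u$ with the same spectra. A sign change that preserves $A_{21}\ne0$ can only send $u$ to $\pm u$. The two systems are therefore inequivalent.

### B. Recording Time

**Theorem 4.** *Let $G$ be any directed graph and $L=\lfloor(|G|-1)/r\rfloor$. Suppose that each coordinate is recorded for $T$ steps, where $rT\le4^L/2500$. There are $A^+,A^-\in\mathcal S_G$ such that:*

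- *their weights on some edge differ in absolute value by a factor greater than two;*
- *every test between them errs with probability greater than $1/3$ under one of them.*

*This holds for known noise levels, and both matrices may be taken generic.*

*Proof.* Rescale so that $\sigma_w=1$. Let $d_{\max}$ be the largest in-degree or out-degree. Let $A^0$ have weight $1/(3d_{\max})$ on each edge and zero diagonal.

The matrices $E$ supported on the edges with $\max|E_{ik}|=1/(6d_{\max})$ form a sphere of dimension $|G|-1\ge rL$. By the Borsuk–Ulam theorem, a continuous map from this sphere to $\mathbb R^{rL}$ identifies two antipodal points. So for some $E$, the matrices $A^\pm=A^0\pm E$ have the same $R_i(m)$ for all $i$ and $0\le m<L$. On some edge their weights differ by a factor of three.

Since $\|A^\pm\|\le1/2$, we have $|R_i(m)|\le\frac432^{-m}$, and each spectrum is at least $4/9$. Corresponding spectra differ by at most $\frac{32}32^{-L}$. The eigenvalues of one data covariance matrix relative to the other therefore lie within $\theta=24\cdot2^{-L}\le1/2$ of one.

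The Kullback–Leibler divergence is at most $rT\theta^2/2$. By Pinsker's inequality, the total variation distance is at most $12\cdot2^{-L}\sqrt{rT}\le0.24$. This proves the error bound. Both conclusions persist under small perturbations of $A^\pm$. ∎

For the complete graph, $L=r-2$. So the constants in Theorem 2 cannot be bounded uniformly by a polynomial in $r$.

## VII. Conclusions

A stable first-order system with isotropic noise, a strongly connected graph and generic weights is, up to signs, the unique sparsest system with its power spectra. One sensor therefore suffices to learn it and to find its best sensor allocations, with no inputs and no simultaneous recordings. The cost is a recording time that can be exponential in the average degree. Two questions remain open: whether denser competitors can be excluded for every strongly connected graph, and whether bounded-degree systems with arbitrary cycles can be learned this way in polynomial time.

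## Appendix: Proofs for Section V

### A. Proof of Lemma 1

Expanding $p/\chi=\sum_mA^me_kz^{-m-1}$ shows that $\deg p_i\le r-1-\operatorname{dist}(k,i)$. Take a shortest-path tree directed away from $k$. Give its edges weight one, all other edges weight zero, and the diagonal generic values $a_l$. Then
$$p_i=\prod_{l\notin P_i}(z-a_l),$$
where $P_i$ is the vertex set of the tree path from $k$ to $i$. This example satisfies (a). Property (a) is expressed by the nonvanishing of coefficients and resultants, so it is generic.

For (b), multiply the determinants of the coefficient matrices of all reflections (6), with $0\le m_i\le\operatorname{dist}(k,i)$. The product is symmetric in the roots of each $p_i$. It is thus a rational function of $A$ over $\mathbb Q$, regular wherever the $p_i$ have the degrees in (a). It suffices to show that it is nonzero at the tree example.

There, up to sign, $p_i'$ is a power of $z$ times one factor $z-a_l$ or $1-a_lz$ for each $l\notin P_i$. We show by induction on the tree that any such family is independent for generic $a$. The case of one vertex is clear.

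Let $l\ne k$ be a leaf and set $a_l=1$. For $i\ne l$, the polynomial $p_i'$ becomes $\pm(z-1)$ times the corresponding polynomial for the smaller tree. These are independent by induction, and they all vanish at $z=1$. On the other hand, $p_l'(1)\neq0$ for generic values of the other diagonal entries. This proves (b).

For (c), a diagonal example shows that the eigenvalues are generically distinct and nonzero. If a left eigenvector $u$ had $u_k=0$, then (5) would give $u^\top p=0$, contradicting (b). Applying this to $A^\top$, whose graph is also strongly connected, handles right eigenvectors. Finally, $p(0)=-\chi(0)A^{-1}e_k$, so (a) shows that $A^{-1}$ has no zero entry. ∎

### B. Proof of Lemma 3

The second assertion follows from the first by taking $\xi=0$. We prove the first by induction on $r$. For $r=1$, the trace equation gives $E=0$.

When all edge weights are nonzero, the trivial solutions form a space of dimension $r$. By semicontinuity of rank, it suffices to find one such $(A,q)$, with $q_j=0$, that has no other solutions.

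**Step 1: Splitting the graph.** Let $H$ be maximal among the proper vertex subsets that contain $j$ and induce a strongly connected subgraph. Let $W=[r]\setminus H$. Take a shortest walk that leaves $H$ and returns to it. By maximality of $H$, its interior is a path through all of $W$. Call the first vertex of this path $\alpha$ and the last vertex $\beta$.

Since the walk is shortest, only $\alpha$ has parents in $H$, only $\beta$ has children in $H$, and no edge skips forward along the path. Consequently, the strong components of $W$ are intervals of the path, joined in a chain by single edges.

Let $\mathcal P\subseteq H$ be the parents of $\alpha$ in $H$, and $\mathcal B\subseteq H$ the children of $\beta$ in $H$. Write
$$A=\begin{bmatrix}A_H&\epsilon\,be_\beta^\top\\ \epsilon\,e_\alpha c^\top&A_W\end{bmatrix},\qquad E=\begin{bmatrix}E_H&\epsilon\,\dot be_\beta^\top\\ \epsilon\,e_\alpha\dot c^\top&E_W\end{bmatrix},$$
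with $b,\dot b$ supported on $\mathcal B$ and $c,\dot c$ supported on $\mathcal P$.

We take $A_H,A_W,b,c,q$ generic, subject to $q_j=0$ and to one open condition verified in Step 4. Let $g^H$ and $g^W$ be the resolvents of $A_H$ and $A_W$. The symbol $\partial$ denotes the derivative with respect to $(b,c)$ along $(\dot b,\dot c)$.

In the coordinates $(E_H,E_W,\dot b,\dot c,\xi)$, the trivial solutions do not depend on $\epsilon$. Suppose that every small $\epsilon\neq0$ admits a nontrivial solution. Choose one of norm one, orthogonal to the trivial solutions, and take a limit point as $\epsilon\to0$. We show that this limit is trivial, which is a contradiction. All equations derived for it below are linear and also hold for trivial solutions, so we may subtract trivial solutions from it.

**Step 2: The equations at $\epsilon=0$.** The two blocks have no common eigenvalue, so (8) splits into the corresponding systems for $H$ and for $W$. By induction, $(E_H,\xi_H)$ is trivial.

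On $W$, equation (9) forces $\xi_W$ to be constant, because there is a spanning tree directed away from $\alpha$. Then $g^WE_Wg^W$ has zero diagonal. By induction, on each strong component of $W$ the matrix $E_W$ agrees with $[Y,A_W]$ for some diagonal $Y$. Adding a constant to $Y$ on each component makes it agree on the joining edges too.

After subtracting a trivial solution, we may assume that
$$E_H=0,\qquad E_W=0,\qquad \xi=0\text{ on }H,\qquad\xi=\theta\text{ on }W.$$
It remains to prove that $\theta=0$ and that $(\dot b,\dot c)$ is a multiple of $(b,-c)$.

**Step 3: The equations at order $\epsilon^2$.** Combine the equations (9) for $i\in W$, using the left null vector of the Laplacian of $W$ given by the matrix-tree theorem. Its entry at $\alpha$ is nonzero. Dividing by $\epsilon^2$ and passing to the limit gives $\theta\sum_kq_kc_k^2=0$. Hence
$$\theta=0\quad\text{or}\quad\mathcal P=\{j\}.\tag{12}$$

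The left sides of (8) are even in $\epsilon$, because changing the sign of $\epsilon$ conjugates $A$ and $E$ by a sign matrix. So a contour integral of one of them that vanishes at $\epsilon=0$ is divisible by $\epsilon^2$, as a linear form in all the unknowns. For $i\in H$, the resolvent expansions are
$$\begin{aligned}
g_{ii}&=g^H_{ii}+\epsilon^2(g^Hb)_i\,g^W_{\beta\alpha}\,(c^\top g^H)_i+O(\epsilon^4),&\qquad g_{i\beta}&=\epsilon\,(g^Hb)_i\,g^W_{\beta\beta}+O(\epsilon^3),\\
g_{\alpha\alpha}&=g^W_{\alpha\alpha}+\epsilon^2g^W_{\alpha\alpha}\,(c^\top g^Hb)\,g^W_{\beta\alpha}+O(\epsilon^4),& g_{\alpha i}&=\epsilon\,g^W_{\alpha\alpha}\,(c^\top g^H)_i+O(\epsilon^3).
\end{aligned}$$
Here $g^W_{\beta\alpha}$ is the product of the path weights divided by $\det(zI-A_W)$. Recall also that $gEg$ is the derivative of $g$ along $E$.

Let $\mu$ be an eigenvalue of the strong component of $W$ containing $\beta$. Both $g^W_{\beta\alpha}$ and $g^W_{\beta\beta}$ have a simple pole there, the latter by Lemma 1(c). Integrate equation $i\in H$ of (8) around $\mu$, divide by $\epsilon^2$, and pass to the limit. For a constant $\gamma\ne0$, this gives
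$$q_i\,\partial\big[(g^H(\mu)b)_i\,(c^\top g^H(\mu))_i\big]=\gamma\,\theta\,b_i\,(g^H(\mu)b)_i .\tag{13}$$

Next, let $\lambda$ be an eigenvalue of $A_H$, with right and left eigenvectors $v_\lambda$ and $u_\lambda$. Integrate equation $\alpha$ of (8) around $\lambda$ in the same way. The terms involving $\xi$ contain the factors $\theta q_kc_k$, which vanish by (12). Generically $q_\alpha g^W_{\alpha\alpha}(\lambda)g^W_{\beta\alpha}(\lambda)\ne0$, so
$$\partial\big[(c^\top v_\lambda)(u_\lambda^\top b)\big]=0\qquad\text{for every }\lambda.\tag{14}$$

**Step 4: Solving the equations.** By Lemma 1(c), $u_\lambda$ and $v_\lambda$ have no zero entry.

Suppose first that $\mathcal P=\{j\}$. The $u_\lambda$ form a basis, so (14) gives $\partial(c_jb)=0$. Thus $(\dot b,\dot c)$ is a multiple of $(b,-c)$. The left side of (13) then vanishes, and taking $i\in\mathcal B$ gives $\theta=0$.

Otherwise $\theta=0$ by (12). Choose $i_0\in\mathcal B$, with $i_0=j$ if $j\in\mathcal B$. We need the equations (14), together with (13) for $i\in\mathcal B\setminus\{i_0\}$, to have a solution space of dimension at most one. This is an open condition. It therefore suffices to verify it at $b=e_{i_0}$ in the limit $\mu\to\infty$, which is reached by adding a multiple of the identity to $A_W$.

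Let $d_i$ be the distance within $H$ from $i$ to $\mathcal P$. After multiplication by $\mu^{d_i+2}/q_i$, equation (13) tends to
$$\partial\big[b_i\,(c^\top A_H^{d_i})_i\big]=0,$$
where $(c^\top A_H^{d_i})_i\neq0$ generically. At $b=e_{i_0}$, this gives $\dot b_i=0$ for $i\ne i_0$. So $\dot b=sb$ for a scalar $s$.

Equation (14) now reads $(\dot c+sc)^\top v_\lambda=0$ for all $\lambda$, which gives $\dot c=-sc$. The limit is trivial in both cases. ∎

## References

[1] Y. Zhang, D. Cansever, and N. Li, "Provably efficient sensor allocation for unknown high-dimensional systems with limited sensing," arXiv:2605.16584, 2026.

[2] S. Turaga et al., "Inferring neural population dynamics from multiple partial recordings of the same neural circuit," *NeurIPS*, 2013.

[3] D. Soudry et al., "Efficient 'shotgun' inference of neural connectivity from highly sub-sampled activity data," *PLoS Computational Biology*, 2015.

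[4] M. Nonnenmacher, S. C. Turaga, and J. H. Macke, "Extracting low-dimensional dynamics from multiple large-scale neural population recordings by learning to predict correlations," *NeurIPS*, 2017.

[5] Q. Simeon, "Which partial recordings identify a neural circuit? Coverage conditions and a pooled-covariance estimator," arXiv:2603.18497, 2026.

[6] L. Gong, "Identification and recovery of linear dynamics from partial trajectories," arXiv:2610.04455, 2026.

[7] D. Hayden, Y. Yuan, and J. Gonçalves, "Network identifiability from intrinsic noise," arXiv:1310.0375, 2013.

[8] S. Shahrampour and V. M. Preciado, "Topology identification of directed dynamical networks via power spectral analysis," arXiv:1308.2248, 2013.

[9] B. Liu, "Identifiability of VAR(1) model in a stationary setting," arXiv:2504.03466, 2025.

[10] J. Peters and P. Bühlmann, "Identifiability of Gaussian structural equation models with equal error variances," *Biometrika*, 2014.

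[11] R. Beinert and G. Plonka, "Ambiguities in one-dimensional discrete phase retrieval from Fourier magnitudes," *Journal of Fourier Analysis and Applications*, 2015.

[12] S. J. Gortler, A. D. Healy, and D. P. Thurston, "Characterizing generic global rigidity," *American Journal of Mathematics*, 2010.

[13] S. J. Gortler, L. Theran, and D. P. Thurston, "Generic unlabeled global rigidity," *Forum of Mathematics, Sigma*, 2019.

[14] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[15] S. Chaiken, "A combinatorial proof of the all minors matrix tree theorem," *SIAM Journal on Algebraic and Discrete Methods*, 1982.

[16] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electronic Communications in Probability*, 2013.
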